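# Sorting is smoothing: limiting properties of monotone rearrangements of undersmoothed estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the existing limit theory for strictly monotone targets, a rearranged estimator has the same rate of convergence as the initial estimator. We show that this fails once the noise exceeds the increment of the target over one bandwidth. Rearrangement then acts as a second-order smoother: noise of size $\sigma$ and dependence range $h\ll\sigma$ is turned into a bias of order $\sigma^2$ and an asymptotically normal fluctuation of order $\sqrt{h\sigma}$. In particular, a histogram with $n^{3/5}$ cells has error $n^{-1/5}$, but sorting its bars gives the minimax rate $n^{-2/5}$ for twice differentiable, strictly decreasing densities. We identify the exact fraction of the $L^1$-error that survives rearrangement. It is carried by the flat pieces of the target and can be removed without locating them. For every smoothness $s>1$ we also determine, up to a logarithmic factor, how many cells can be used before sorting destroys the optimal rate. The limit theorem also applies to regression and to rearranged copulas.

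## 1 Introduction

Many functions of statistical interest are known to be monotone, and the quickest way to make an estimator respect this is to sort its values. This operation, the monotone rearrangement of Hardy et al. (1952), never increases the $L^p$-distance to a monotone target (Lorentz, 1953). It has been used for densities (Fougères, 1997), regression functions (Dette et al., 2006; Chernozhukov et al., 2009), quantile curves (Chernozhukov et al., 2010) and dependence measures (Strothmann et al., 2024). The contraction inequality does not say how much is gained, and the available limit theorems suggest that the gain is at most a constant factor.

Consider a kernel estimator with bandwidth $h$, based on $n$ independent observations, and a strictly decreasing target. If $h$ is well above $n^{-1/3}$, rearrangement has no first-order effect (cf. Dette et al., 2006). For $h\asymp n^{-1/3}$, Anevski and Fougères (2019) showed that it changes the limit law but not the rate. Their framework requires the initial and the rearranged estimator to converge at the same rate, and it does not cover smaller bandwidths. For flat targets, Jankowski and Wellner (2009) treated discrete distributions. Recently, Dette et al. (2026) found that sorting a histogram of uniform data with $N$ cells turns its noise into the deterministic term $\sqrt{N/n}\,\Phi^{-1}(1-u)$, leaving a fluctuation of order only $n^{-1/2}$.

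Our starting point is that this averaging does not require a flat target. If $h\ll n^{-1/3}$, every smooth target looks flat, relative to the noise, over many bandwidths. At a point of non-zero slope, the leading deterministic term also cancels, because values sorted in from the left balance those sorted in from the right. For a twice differentiable target the picture is as follows.

| Bandwidth | Error after rearrangement | Best value |
|---|---|---|
| well above $n^{-1/3}$ | $h^2+(nh)^{-1/2}$ | $n^{-2/5}$ at $h=n^{-1/5}$ |
| $h\asymp n^{-1/3}$ | $n^{-1/3}$ | |
| $h\ll n^{-1/3}$ (this paper) | $(nh)^{-1}+(h/n)^{1/4}$ | $n^{-2/5}$ at $h=n^{-3/5}$ |

The last line is the error of a second-order kernel estimator whose bandwidth is the noise level $(nh)^{-1/2}$. The error therefore has two minima of the same order, separated by a peak at $h\asymp n^{-1/3}$. The last line also holds for histograms. A sorted histogram thus beats, by a power of $n$, every unsorted histogram and the Grenander estimator, whose rate is $n^{-1/3}$ (Prakasa Rao, 1969).

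We prove a limit theorem of this kind for general local estimators. For densities we add finite-sample minimax bounds, confidence intervals that need no derivative estimate, and an $L^1$-theory that allows jumps and flat pieces. We also show that, for smoothness $s$, the sorted bars support the optimal rate up to $N=n^{(2s-1)/(2s+1)}$ cells and, apart from a logarithmic factor, no further.

Several ingredients have precedents. The reduction of a displacement $\sigma$ to order $\sqrt\sigma$ by ordering underlies the $t^{1/4}$-law of Harris (1965) for colliding particles. Mason and Polonik (2009) used Poissonization and local dependence to obtain the normalization $(n/h)^{1/4}$ for the symmetric difference between true and estimated level sets. That quantity has a mean of the order of the noise, whereas our improvement comes from cancellation in the signed difference. Our bias has the form found by Jochmans and Weidner (2024) for quantiles of noisy measurements of i.i.d. latent variables, where the fluctuation is dominated by the latent sampling. Arias-Castro and Donoho (2009) showed that median filters benefit from a preliminary reduction of the noise. Estimation of monotone functions from unordered data, without smoothness assumptions, was studied by Rigollet and Weed (2019) and Durot and Mukherjee (2024).

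Section 2 fixes notation. Section 3 contains the general limit theorem and its proof. Densities are treated in Section 4 and copulas in Section 5. The remaining proofs are in Section 6, with three technical lemmas in Appendix A.

## 2 Monotone rearrangements

Let $\lambda$ be Lebesgue measure on $[0,1]$. For a Borel function $f:[0,1]\to\mathbb R$ put
$$\Lambda_f(y)=\lambda(f>y),\qquad \mathcal Rf(x)=\inf\{y:\Lambda_f(y)\le x\}.$$
The map $\mathcal R$ preserves order, and $\Lambda_{\mathcal Rf}=\Lambda_f$. We use the standard relations
$$\mathcal Rf(x)\le y\iff \Lambda_f(y)\le x\qquad(0<x<1),\tag{2.1}$$
$$\|\mathcal Rf_1-\mathcal Rf_2\|_1=\int_{\mathbb R}|\Lambda_{f_1}(y)-\Lambda_{f_2}(y)|\,dy\le\|f_1-f_2\|_1.\tag{2.2}$$

Throughout, $f$ is the target, $f^*=\mathcal Rf$ and $g=\Lambda_f$. The target need not be monotone. If it is non-increasing, then $f^*=f$ at its continuity points. Pointwise limit theorems concern a fixed $x\in(0,1)$ satisfying the following condition.

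**(S)** $f^*$ is twice continuously differentiable near $x$, and $f^{*\prime}(x)<0$.

We then write
$$y_0=f^*(x),\qquad a_1=-f^{*\prime}(x),\qquad a_2=f^{*\prime\prime}(x).$$
Near $y_0$ the function $g$ is the inverse of $f^*$, so $g(y_0)=x$, $g'(y_0)=-1/a_1$ and $g''(y_0)=a_2/a_1^3$. The symbol $\rightsquigarrow$ denotes weak convergence, $Z$ is standard normal, and $\lesssim$ hides a constant that does not depend on $n$ or $h$.

## 3 Rearranged local estimators

Let $\hat f_n$ be jointly measurable random functions on $[0,1]$. Let $\sigma_n\to0$ and $h_n=o(\sigma_n)$ be positive, and put
$$r_n=\sqrt{h_n\sigma_n}+\sigma_n^2.$$
Then $h_n\ll r_n\ll\sigma_n$. We make three assumptions.

**(A1)** The restrictions of $\hat f_n$ to any two sets at distance at least $h_n$ are independent.

**(A2)** For every sequence $y_n\to y_0$ there are random variables $\tau_n$ such that $(\tau_n-y_n)/\sigma_n\rightsquigarrow Z$, $\mathbb E(\tau_n-y_n)^2/\sigma_n^2\to1$, and
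$$\int_0^1\big|\mathbb P(\hat f_n(u)>y_n)-\mathbb P(\tau_n<f(u))\big|\,du=o(r_n).$$

**(A3)** There are measurable functions $\rho_n(u,t)\in[0,1]$ whose distribution under Lebesgue measure in $t\in[-1,1]$ depends on neither $n$ nor $u$, with the following property. Let $u_n\in[2h_n,1-2h_n]$ and $|t_n|\le1$. Along every subsequence on which $f(u_n)\to y_0$ and $\rho_n(u_n,t_n)\to\rho$,
$$\sigma_n^{-1}\big(\hat f_n(u_n)-f(u_n),\ \hat f_n(u_n+h_nt_n)-f(u_n)\big)\rightsquigarrow(Z,Z_\rho),$$
a standard normal pair with correlation $\rho$. The constant
$$\gamma=\int_{-1}^1\big(1-\sqrt{1-\rho_n(u,t)}\big)\,dt$$
is positive.

The variable $\tau_n$ is the value that the target must have at a point for the estimator to exceed $y_n$ there. Given the other two requirements in (A2), the integral condition holds if, for some $\beta_n=o(r_n)$ and all $u\in[h_n,1-h_n]$,
$$\mathbb P(\tau_n<f(u)-\beta_n)\le\mathbb P(\hat f_n(u)>y_n)\le\mathbb P(\tau_n\le f(u)+\beta_n).\tag{3.1}$$
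Indeed, by (S), for a small fixed $\varepsilon>0$ the integral is then at most
$$2h_n+\mathbb E\,\lambda(|f-\tau_n|\le\beta_n)\lesssim h_n+\beta_n+\mathbb P(|\tau_n-y_0|>\varepsilon).$$
The last term is $o(\sigma_n^2)$ by uniform integrability.

For estimators built from independent cells of width $h_n$, we take $\rho_n(u,t)$ to be the indicator that $u$ and $u+h_nt$ share a cell. This gives $\gamma=1$.

**Theorem 1.** *Assume (S) and (A1)–(A3), and put $b_0=a_2/(2a_1^2)$ and $v_0^2=\gamma a_1/\sqrt\pi$. For every sequence $y_n=y_0+O(r_n)$,*
$$\mathbb P\big(\mathcal R\hat f_n(x)\le y_n\big)=\Phi\Big(\frac{\mathbb E\tau_n-y_0-b_0\sigma_n^2+o(r_n)}{v_0\sqrt{h_n\sigma_n}}\Big)+o(1).\tag{3.2}$$
*Suppose in addition that $\mathbb E\tau_n=y_n+\mu\sigma_n^2+o(r_n)$ for a constant $\mu$ and all such sequences. If $\sigma_n^3=O(h_n)$, then*
$$\frac{\mathcal R\hat f_n(x)-f^*(x)-(b_0-\mu)\sigma_n^2}{\sqrt{h_n\sigma_n}}\rightsquigarrow\mathcal N(0,v_0^2).$$
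*If $h_n=o(\sigma_n^3)$, then $\sigma_n^{-2}(\mathcal R\hat f_n(x)-f^*(x))\to b_0-\mu$ in probability.*

In both cases the error is of smaller order than the error $\sigma_n$ of the initial estimator.

**Example 1.** Let $Y_i=f((i-1)/n)+\varepsilon_i$, where $f$ is Lipschitz and satisfies (S), and the errors are i.i.d. with mean zero and variance $\omega^2>0$. Let $\hat f_n$ average the responses over $N$ equal cells, where $N$ divides $n$. The assumptions hold with $h_n=1/N$, $\sigma_n^2=\omega^2N/n$ and $\tau_n=y_n-\bar\varepsilon$, where $\bar\varepsilon$ is the mean error in one cell. Here (3.1) holds with $\beta_n=O(1/N)$, and $\mu=0$. Hence, for $n^{1/3}\ll N=O(n^{3/5})$,
$$(nN)^{1/4}\Big(\mathcal R\hat f_n(x)-f^*(x)-\frac{a_2\omega^2}{2a_1^2}\frac Nn\Big)\rightsquigarrow\mathcal N\Big(0,\frac{a_1\omega}{\sqrt\pi}\Big).$$

*Proof of Theorem 1.* We drop the index $n$ and write
$$\Lambda=\Lambda_{\hat f}(y),\qquad p(u)=\mathbb P(\hat f(u)>y),\qquad \bar p(u)=\mathbb P(\tau<f(u)).$$
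Let $\xi(u)=\mathbf 1\{\hat f(u)>y\}-p(u)$ on $[0,1]$, and let $\xi=0$ elsewhere.

*The mean.* By Fubini's theorem, $\int\bar p=\mathbb Eg(\tau)$. Since $y-y_0=o(\sigma)$, the variables $(\tau-y_0)^2/\sigma^2$ are uniformly integrable and their means tend to one. The second-order Taylor remainder of $g$ at $y_0$ is $o((z-y_0)^2)$ as $z\to y_0$. Because $g$ is bounded, it is also $O((z-y_0)^2)$ on all of $\mathbb R$. Thus
$$\mathbb E\Lambda=x+a_1^{-1}\big(y_0+b_0\sigma^2-\mathbb E\tau\big)+o(r).\tag{3.3}$$

*The variance.* By (S), $\lambda(|f-y|\le t)\lesssim t$ for all $t>0$. Also,
$$\bar p(u)(1-\bar p(u))\le\mathbb P\big(|\tau-y|\ge|f(u)-y|\big).\tag{3.4}$$
For $M\ge1$ let $E_M=\{u:|f(u)-y|\le M\sigma\}$. By (A2) and (3.4),
$$\int_{E_M^c}p(1-p)\lesssim\mathbb E\big[|\tau-y|\mathbf 1\{|\tau-y|>M\sigma\}\big]+o(r)\lesssim\frac\sigma M+o(\sigma).\tag{3.5}$$
In particular, $W:=\int p(1-p)\lesssim\sigma$. This bound uses only $y\to y_0$.

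By (A1),
$$\operatorname{Var}\Lambda=h\int_0^1\int_{-1}^1\mathbb E[\xi(u)\xi(u+ht)]\,dt\,du.$$
The integrand is a covariance of indicators, so its absolute value is at most $p(u)(1-p(u))$. Put
$$c(z,\rho)=\operatorname{Cov}(\mathbf 1\{Z>z\},\mathbf 1\{Z_\rho>z\}),\qquad z_u=\frac{y-f(u)}\sigma.$$
By (A3) and a subsequence argument, the integrand equals $c(z_u,\rho_n(u,t))+o(1)$, uniformly in $u\in E_M\cap[2h,1-2h]$ and $|t|\le1$. The function $\Gamma(z)=\int_{-1}^1c(z,\rho_n(u,t))\,dt$ depends on neither $n$ nor $u$. The image of $\lambda$ under $f$ has the continuous density $|g'|$ near $y_0$, so
$$\int_{E_M}\Gamma(z_u)\,du=\frac\sigma{a_1}\int_{-M}^M\Gamma(z)\,dz+o(\sigma).$$

Let $Z'$ be an independent copy of $Z$. Then $2c(z,\rho)$ is the probability that $z$ separates $Z$ and $Z'$, minus the probability that it separates $Z$ and $Z_\rho$. Consequently,
$$\int_{\mathbb R} c(z,\rho)\,dz=\frac{\mathbb E|Z-Z'|-\mathbb E|Z-Z_\rho|}2=\frac{1-\sqrt{1-\rho}}{\sqrt\pi}.$$
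Letting $n\to\infty$ and then $M\to\infty$, and using (3.5), we obtain
$$\frac{\operatorname{Var}\Lambda}{h\sigma}\to\frac\gamma{a_1\sqrt\pi}=\frac{v_0^2}{a_1^2}.$$

*Normality.* The centered variables $\xi_j=\int_{jh}^{(j+1)h}\xi(u)\,du$ are 1-dependent and sum to $\Lambda-\mathbb E\Lambda$. They satisfy $|\xi_j|\le h$ and $\sum_j\mathbb E\xi_j^2\le hW$. For such a sum, the Kolmogorov distance to the normal law with the same variance is at most a universal constant times $\sum_j\mathbb E|\xi_j|^3/(\operatorname{Var}\Lambda)^{3/2}$ (Chen and Shao, 2004, Theorem 2.6). This ratio is $O(\sqrt{h/\sigma})=o(1)$. Together with (3.3), this gives
$$a_1(\Lambda-x)=y_0+b_0\sigma^2-\mathbb E\tau+v_0\sqrt{h\sigma}\,Z_n+o(r),\qquad Z_n\rightsquigarrow Z.\tag{3.6}$$
Now (3.2) follows from (2.1). The last two assertions follow by taking $y=y_0+(b_0-\mu)\sigma^2+t\sqrt{h\sigma}$ and $y=y_0+(b_0-\mu+t)\sigma^2$, respectively. $\square$

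## 4 Rearranged density estimators

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,1]$. For $1/n\le h\le1$ put $m=nh$ and
$$\hat f_h(u)=\frac1m\sum_{i=1}^nk_h(u,X_i).$$
We consider two choices of $k_h$.

**(H)** *Histogram.* Here $h=1/N$, and $k_h(u,v)$ is the indicator that $u$ and $v$ lie in the same cell $[jh,(j+1)h)$. We set $K=\mathbf 1_{[-1/2,1/2]}$ and $\kappa=\gamma=1$.

**(K)** *Kernel estimator.* Here $k_h(u,v)=K((v-u)/h)$, where $K$ is a continuous probability density on $\mathbb R$ that vanishes outside $[-1/2,1/2]$. We set
$$\kappa=\int K^2,\qquad\rho(t)=\frac1\kappa\int K(v)K(v-t)\,dv,\qquad\gamma=\int_{-1}^1\big(1-\sqrt{1-\rho(t)}\big)\,dt.$$

### 4.1 Weak convergence and optimal rates

**Theorem 2.** *Let $f$ be Lipschitz on $[0,1]$ and satisfy (S). Assume $nh\to\infty$ and $nh^3\to0$, and put*
$$B=\frac\kappa2\Big(\frac{y_0a_2}{a_1^2}-1\Big),\qquad\Sigma^2=\gamma a_1\sqrt{\frac{\kappa y_0}\pi}.$$

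*(a) In case (K), if $n^{-3/5}=O(h)$, then*
$$\Big(\frac nh\Big)^{1/4}\Big(\mathcal R\hat f_h(x)-f^*(x)-\frac B{nh}\Big)\rightsquigarrow\mathcal N(0,\Sigma^2).\tag{4.1}$$
*If $h\ll n^{-3/5}$, then $nh\,(\mathcal R\hat f_h(x)-f^*(x))\to B$ in probability.*

*(b) In case (H), (4.1) holds if $N\ll n^{3/5}$. If $N\asymp n^{3/5}$, let $Y_n$ be $f^*(x)+B/m+(nN)^{-1/4}\Sigma Z$ rounded to the nearest multiple of $1/m$. Then the Kolmogorov distance between the laws of $\mathcal R\hat f_h(x)$ and $Y_n$ tends to zero.*

The usual roles of bias and variance are reversed: using more cells lowers the variance and raises the bias. The variance involves the slope of $f^*$. For monotone $f$, this slope is reflected in the measure of the set that sorting moves across $x$, which leads to the following interval. Put
$$\hat A=\lambda\{u\le x:\hat f_h(u)\le\mathcal R\hat f_h(x)\},\qquad\hat w=\Phi^{-1}(1-\alpha/2)\big(\sqrt2\,\gamma h\hat A\big)^{1/2}.$$

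**Corollary 1.** *In the setting of Theorem 2, let $f$ be non-increasing and $n^{-3/5}\ll h\ll n^{-1/3}$. Then the interval $[\mathcal R\hat f_h(x+\hat w),\,\mathcal R\hat f_h(x-\hat w))$ contains $f(x)$ with probability tending to $1-\alpha$. Its length is $O_{\mathbb P}((h/n)^{1/4})=o_{\mathbb P}(n^{-1/3})$.*

For uniform statements, fix $s>1$ and $L\ge3$, and put $\ell=\lceil s\rceil-1$. Let $\mathcal F_s$ be the class of densities on $[0,1]$ such that
$$L^{-1}\le f\le L,\qquad L^{-1}\le-f'\le L,\qquad\max_{j\le\ell}\|f^{(j)}\|_\infty\le L,\qquad|f^{(\ell)}(u)-f^{(\ell)}(v)|\le L|u-v|^{s-\ell}.$$

**Theorem 3.** *Let $1<s\le2$ and $0<\varepsilon<1/2$. There is $c=c(s,L,K,\varepsilon)$ such that, in cases (H) and (K), for all $f\in\mathcal F_s$, $x\in[\varepsilon,1-\varepsilon]$ and $t\ge1$,*
$$\mathbb P\Big(|\mathcal R\hat f_h(x)-f(x)|>c\big\{(nh)^{-s/2}+(h/n)^{1/4}\sqrt t+ht\big\}\Big)\le8e^{-t}.$$

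For $h\asymp n^{-(2s-1)/(2s+1)}$ the pointwise risk is $O(n^{-s/(2s+1)})$. For $nh\asymp(n/\log n)^{2/(2s+1)}$, monotonicity and a union bound over a grid of mesh $1/n$ give the uniform rate $(\log n/n)^{s/(2s+1)}$ on $[\varepsilon,1-\varepsilon]$. Both rates are minimax, because the usual perturbations (Tsybakov, 2009, Chapter 2) of the density $3/2-u$ stay in $\mathcal F_s$.

### 4.2 Densities with jumps and flat pieces

Let $\Pi$ be a unit-rate Poisson process. Independently, let $T_1,T_2,\dots$ be i.i.d. uniform on $[-1/2,1/2]$ and let $U$ be uniform on $[0,1]$. Define
$$S_\theta=\frac1m\sum_{i\le\Pi(m\theta)}K(T_i),\qquad\theta\ge0.\tag{4.2}$$
Then $\mathbb ES_\theta=\theta$ and $\operatorname{Var}S_\theta=\kappa\theta/m$. Let $f_m$ be the non-increasing function with $\Lambda_{f_m}(y)=\mathbb P(S_{f(U)}>y)$.

Write $\nu$ for the law of $f(U)$. The flat part of $f$ is $F=\{u:\nu(\{f(u)\})>0\}$. An atom $z$ of $\nu$ with mass $\pi_z$ corresponds to the interval $(g(z),g(z)+\pi_z)$, on which $f^*=z$. On each such interval put
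$$\chi(u)=\sqrt{\kappa z}\;\Phi^{-1}\Big(1-\frac{u-g(z)}{\pi_z}\Big),$$
and put $\chi=0$ elsewhere. For a histogram of the uniform density, $\chi/\sqrt m$ is the centering term of Dette et al. (2026).

**Theorem 4.** *Let $f$ be a density of bounded variation and let $m\ge2$. The following statements hold in cases (H) and (K), with constants depending on $f$ and $K$.*

*(a) $\mathbb E\|\mathcal R\hat f_h-f_m\|_1\lesssim(h/n)^{1/4}+h$.*

*(b) If $\nu$ has no singular continuous part, $nh\to\infty$ and $nh^3\to0$, then*
$$\frac{\mathbb E\|\mathcal R\hat f_h-f^*\|_1}{\mathbb E\|\hat f_h-f\|_1}\to\frac{\int_F\sqrt f}{\int_0^1\sqrt f}.$$

*(c) If $\nu$ is the sum of finitely many atoms and a measure with a density of bounded variation, then*
$$\mathbb E\Big\|\mathcal R\hat f_h-f^*-\frac\chi{\sqrt m}\Big\|_1\lesssim\Big(\frac hn\Big)^{1/4}+h+\frac{\log m}m.$$
*The logarithm can be omitted if there are no atoms.*

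Part (b) gives the exact asymptotic gain in the contraction inequality (2.2). To first order, rearrangement removes all of the error outside the flat part and none of the error on it. The assumption on $\nu$ holds whenever $f'\ne0$ almost everywhere outside $F$.

Part (c) covers densities made of finitely many $C^2$ pieces, each either constant or with slope bounded away from zero. Jumps between the pieces are allowed. Without flat pieces, it gives the rate $n^{-2/5}$ on all of $[0,1]$, with no correction at the boundary or at the jumps. In contrast, a single jump limits an unsorted kernel estimator to the $L^1$-rate $n^{-1/3}$.

Since $\chi$ does not depend on $h$, its contribution can be removed by extrapolation, in the spirit of the jackknife in Jochmans and Weidner (2024). In case (H), take $N$ divisible by four.

**Corollary 2.** *Under the assumption of Theorem 4(c), let $h\asymp n^{-3/5}(\log n)^{4/5}$. Then the monotone estimator $\check f=\mathcal R(2\mathcal R\hat f_{4h}-\mathcal R\hat f_h)$ satisfies*
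$$\mathbb E\|\check f-f^*\|_1\lesssim n^{-2/5}(\log n)^{1/5}.$$

This follows from Theorem 4(c) and (2.2), because $2(4m)^{-1/2}=m^{-1/2}$.

### 4.3 The information retained by a sorted histogram

Sorting discards the locations of the bars. The next result concerns all estimators that use only their heights.

**Theorem 5.** *Consider case (H), and fix $s>1$ and $x\in(0,1)$. There are $c,c'>0$ such that, for all large $n$ and all $n^{(2s-1)/(2s+1)}\le N\le n$,*
$$c\Big(\frac N{n\log^2n}\Big)^{s/2}\le\inf_T\sup_{f\in\mathcal F_s}\mathbb E\big|T(\mathcal R\hat f_h)-f(x)\big|\le c'\Big(\frac Nn\Big)^{s/2},$$
*where the infimum is over all measurable $T$.*

At $N\asymp n^{(2s-1)/(2s+1)}$ the upper bound is the minimax rate of the full sample. If $N$ exceeds this value by a factor much larger than $\log^2n$, that rate is lost. For $s\le2$, Theorem 3 shows that plain rearrangement attains the upper bound. No correction based on the sorted values can therefore improve its rate by more than a logarithmic factor. We do not determine the exact power of the logarithm.

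## 5 Rearranged copulas

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with continuous margins and copula $C$. Let $C_n(u,v)=F_n(X_{(\lceil un\rceil)},Y_{(\lceil vn\rceil)})$ be the empirical copula, where $F_n$ is the empirical distribution function. The rearranged copula of Strothmann et al. (2024) is determined by $\partial_1C^\uparrow(\cdot,v)=\mathcal R[\partial_1C(\cdot,v)]$. Dette et al. (2026) estimate this derivative by rearranging
$$\widehat{\partial_1C}(u,v)=N\big\{C_n(k/N,v)-C_n((k-1)/N,v)\big\},\qquad\frac{k-1}N\le u<\frac kN.$$

**Theorem 6.** *Fix $v\in(0,1)$. Suppose that the conditional distribution function $\partial_1C$ is Lipschitz on $[0,1]\times J$ for a neighborhood $J$ of $v$, and that $f=\partial_1C(\cdot,v)$ satisfies (S). If $n^{1/3}\ll N\ll n^{3/5}$, then*
$$(nN)^{1/4}\Big(\mathcal R\big[\widehat{\partial_1C}(\cdot,v)\big](x)-\partial_1C^\uparrow(x,v)\Big)\rightsquigarrow\mathcal N\Big(0,\ a_1\sqrt{y_0(1-y_0)/\pi}\Big).$$
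*If $N\asymp n^{3/5}$, the error is $O_{\mathbb P}(n^{-2/5})$.*

The copula need not be stochastically increasing. Ansari and Wiesel (2026) obtained the integrated rate $n^{-1/3}$ for checkerboard estimators under a Lipschitz condition. Theorem 6 shows that, after rearrangement, a piecewise constant estimator can also exploit a second derivative.

## 6 Proofs of the results in Sections 4 and 5

### 6.1 Poissonization

Extend $f$ by zero outside $[0,1]$, and let $M$ be a unit-rate Poisson process independent of $X_1,X_2,\dots$. For $\vartheta\ge0$ put
$$\hat f^{\vartheta}(u)=\frac1m\sum_{i\le M(\vartheta n)}k_h(u,X_i).$$
The points used here form a Poisson process with intensity $\vartheta nf$, so $\hat f^\vartheta$ satisfies (A1).

For the process (4.2) and $y\ge0$, let $\tau_y=\inf\{\theta:S_\theta>y\}$. This variable has a continuous law, and $\{\tau_y\le\theta\}=\{S_\theta>y\}$. Under the constant intensity $n\theta$, the estimator at any point would have the law of $S_\theta$. Hence, if $\theta_1\le\vartheta f\le\theta_2$ on $[u-h,u+h]$, thinning gives
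$$\mathbb P(\tau_y\le\theta_1)\le\mathbb P(\hat f^\vartheta(u)>y)\le\mathbb P(\tau_y\le\theta_2).\tag{6.1}$$
Since $k_h\ge0$, the Poisson tail bounds give, for $0\le\delta\le1$,
$$\mathbb P\big(\hat f^{1-\delta}\le\hat f_h\le\hat f^{1+\delta}\text{ on }[0,1]\big)\ge1-2e^{-n\delta^2/4}.\tag{6.2}$$

### 6.2 Proof of Theorem 2 and Corollary 1

By (S), $y_0>0$. Put $\sigma^2=\kappa y_0/m$. The bandwidth conditions give $\sigma\to0$ and $h=o(\sigma)$, and they allow us to choose $\delta$ with $n^{-1/2}\ll\delta\ll\sqrt{h\sigma}$.

We apply Theorem 1 to $\hat f^{1\pm\delta}$. Inequality (6.1) yields (3.1) with $\tau_n=\tau_{y_n}$ and $\beta_n=O(h+\delta)$. Lemma 2 supplies the rest of (A2). The pair in (A3) consists of Poisson integrals with jumps of size $O(1/m)=o(\sigma)$, means $f(u_n)+o(\sigma)$ and variances $\sigma^2(1+o(1))$. Up to $o(1)$, their correlation is $\rho(t_n)$ in case (K) and the indicator of a common cell in case (H). Thus (A3) follows from the central limit theorem for Poisson integrals. By (6.2), formula (3.2) carries over to $\hat f_h$.

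Next,
$$v_0^2h\sigma=\Sigma^2\sqrt{h/n},\qquad b_0\sigma^2=\frac{B+\kappa/2}m,$$
and $\sigma^3=O(h)$ is equivalent to $n^{-3/5}=O(h)$. In case (K), Lemma 2 gives $\mathbb E\tau_n=y_n+\kappa/(2m)+o(1/m)$. This proves (a).

In case (H), $\mathbb E\tau_n-y_n=O(1/m)$, which is negligible if $N\ll n^{3/5}$. For $y_n=k/m$ with $k$ an integer, Lemma 2 gives
$$\mathbb E\tau_n-y_0-b_0\sigma^2=\frac{k+1/2}m-y_0-\frac Bm.$$
For $N\asymp n^{3/5}$, the two distribution functions in (b) therefore differ by $o(1)$ at lattice points within $O(r_n)$ of $y_0$. Monotonicity handles the remaining points. This proves (b).

For the corollary, (3.6) and (6.2) give
$$\frac{\Lambda_{\hat f_h}(y_0+t\sqrt{h\sigma})-x}{\sqrt{h\sigma}}\rightsquigarrow\mathcal N\Big(-\frac t{a_1},\frac\gamma{a_1\sqrt\pi}\Big)\qquad(t\in\mathbb R).\tag{6.3}$$
Let $y=y_0+\eta\sigma$ with $\eta\in\mathbb R$ fixed. By (A2), the variables $\lambda\{u\le x:\hat f^{1\pm\delta}(u)\le y\}$ have mean
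$$\mathbb E(x-g(\tau_y))_++o(\sigma)=\frac\sigma{a_1}\mathbb E(Z+\eta)_++o(\sigma).$$
By Lemma 1 and (3.5), their variance is $O(h\sigma)=o(\sigma^2)$. Since $\mathcal R\hat f_h(x)=y_0+o_{\mathbb P}(\sigma)$, monotonicity in $y$ and (6.2) give
$$\hat A/\sigma\to\frac1{a_1\sqrt{2\pi}}\quad\text{in probability}.$$
Thus $\sqrt2\gamma\hat A/\sigma$ converges to the variance in (6.3). By (2.1), the interval covers $f(x)$ exactly when $-\hat w<\Lambda_{\hat f_h}(y_0)-x\le\hat w$. The coverage statement follows from (6.3) with $t=0$, and the length bound follows by taking $|t|$ large. $\square$

### 6.3 Proof of Theorem 3

In Sections 6.3–6.5 we write $\sigma=m^{-1/2}$, so that $\sqrt{h\sigma}=(h/n)^{1/4}\ge n^{-1/2}$.

For $f\in\mathcal F_s$, the function $g$ is $L$-Lipschitz on $\mathbb R$. On $[f(1),f(0)]$ it is the inverse of $f$, satisfies $g'\le-1/L$, and has a Hölder norm of order $s$ bounded in terms of $s$ and $L$. This interval contains all points within $\varepsilon/L$ of $f(x)$. Since $0\le g\le1$, it follows for every $s>1$ that
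$$\Big|g(z)-\sum_{j=0}^\ell\frac{g^{(j)}(y)}{j!}(z-y)^j\Big|\lesssim|z-y|^s\qquad\Big(z\in\mathbb R,\ |y-f(x)|\le\frac\varepsilon{2L}\Big).\tag{6.4}$$
For $s\le2$ and such $y$, Lemma 2 now gives $|\mathbb Eg(\tau_y)-g(y)|\lesssim\sigma^s$.

Put $\Delta=\sigma^s+\sqrt{h\sigma t}+ht$. By Lemma 3 there is $c_1$ such that, for each such $y$,
$$\mathbb P\big(|\Lambda_{\hat f_h}(y)-g(y)|>c_1\Delta\big)\le4e^{-t}.$$
Let $y_\pm=f(x)\pm2Lc_1\Delta$. If $2Lc_1\Delta\le\varepsilon/(2L)$, then $\Lambda_{\hat f_h}(y_+)<x<\Lambda_{\hat f_h}(y_-)$ with probability at least $1-8e^{-t}$, and (2.1) proves the claim. Otherwise $\Delta$ is bounded below. The claim is then trivial for large $c$, because $\int\hat f_h\le1$ implies $0\le\mathcal R\hat f_h(x)\le1/\varepsilon$. $\square$

### 6.4 Proof of Theorem 4

*Part (a).* We have $\mathbb E\|\hat f_h-\hat f^1\|_1\le\mathbb E|M(n)-n|/n\le n^{-1/2}$, so by (2.2) we may work with $\hat f^1$. Put $p_y(u)=\mathbb P(\hat f^1(u)>y)$. Let $\underline f(u)$ and $\overline f(u)$ be the infimum and supremum of $f$ on $[u-h,u+h]$. From (6.1) and $\mathbb ES_\theta=\theta$,
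$$\int_0^1\!\int_0^\infty\big|p_y(u)-\mathbb P(S_{f(u)}>y)\big|\,dy\,du\le\int_0^1(\overline f-\underline f)\le2h\operatorname{TV}(f),\tag{6.5}$$
where the variation is taken over $\mathbb R$. Hence $\int|\mathbb E\Lambda_{\hat f^1}-\Lambda_{f_m}|\lesssim h$.

Let $W(y)=\int_0^1p_y(1-p_y)$. If $\zeta,\zeta'$ are independent copies of $\hat f^1(u)$, then
$$\int_0^\infty(1+y)^2p_y(u)(1-p_y(u))\,dy\le\mathbb E\big[(1+\zeta)^2|\zeta-\zeta'|\big]\lesssim\sigma.$$
The last step uses the Cauchy–Schwarz inequality, $\mathbb E\zeta^4\lesssim1$ and $\operatorname{Var}\zeta\lesssim\sigma^2$. Lemma 1 and the Cauchy–Schwarz inequality now give
$$\int_0^\infty\mathbb E\big|\Lambda_{\hat f^1}(y)-\mathbb E\Lambda_{\hat f^1}(y)\big|\,dy\le\Big(h\int_0^\infty(1+y)^2W(y)\,dy\Big)^{1/2}\lesssim\sqrt{h\sigma}.$$
This proves (a) by (2.2).

*A bound for the bias.* Put $D_z(y)=\mathbb P(S_z>y)-\mathbf 1\{z>y\}$. For a compactly supported signed measure $\eta$ on $[0,\infty)$, put $D\eta=\int D_z\,\eta(dz)$. With norms in $y$ taken over $(0,\infty)$,
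$$\|f_m-f^*\|_1=\|D\nu\|_1,\qquad\|D_z\|_1=\mathbb E|S_z-z|\le\sigma\sqrt{\kappa z}.\tag{6.6}$$
We claim that if $\eta$ has a density $q$ of bounded variation, then
$$\|D\eta\|_1\le\frac\kappa m\int z\,|dq|(z).\tag{6.7}$$
Since $q(z)=-\int_{(z,\infty)}dq$ almost everywhere, it suffices to treat $q=\mathbf 1_{[0,a]}$. Let $|\varphi|\le1$, $\Psi(z)=\int_0^z\varphi$ and $\Xi(z)=\int_0^z\Psi$. Then
$$\int\varphi\,D\eta=\int_0^a\mathbb E\Psi(S_z)\,dz-\Xi(a).$$
The process $S$ has jump rate $m$, so with $T$ an independent copy of $T_1$,
$$\mathbb E\Xi(S_a)=\int_0^am\,\mathbb E\big[\Xi(S_z+K(T)/m)-\Xi(S_z)\big]\,dz.$$
Because $\Xi'=\Psi$ is 1-Lipschitz, the right side differs from $\int_0^a\mathbb E\Psi(S_z)\,dz$ by at most $\kappa a/(2m)$. The left side differs from $\Xi(a)$ by at most $\operatorname{Var}(S_a)/2=\kappa a/(2m)$. Taking the supremum over $\varphi$ proves (6.7).

*Part (b).* Approximate the absolutely continuous part of $\nu$ in total variation by measures with step-function densities. By (6.6) and (6.7), its contribution to $D\nu$ has norm $o(\sigma)$.

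For fixed $z$, the central limit theorem gives $\|D_z\|_1/\sigma\to\sqrt{2\kappa z/\pi}$. For every $\varepsilon>0$ we also have $\int_{|y-z|>\varepsilon}|D_z|=O(\sigma^2)$. The norms contributed by finitely many distinct atoms therefore add in the limit, and (6.6) extends this to countably many. Hence
$$\sigma^{-1}\|f_m-f^*\|_1\to\sqrt{2\kappa/\pi}\int_F\sqrt f.$$
By (a) and $h=o(\sigma)$, the same limit holds for $\sigma^{-1}\mathbb E\|\mathcal R\hat f_h-f^*\|_1$. On the other hand, (6.5) gives
$$\mathbb E\|\hat f_h-f\|_1=\int_0^1\mathbb E|S_{f(u)}-f(u)|\,du+O(h+n^{-1/2}).$$
After division by $\sigma$, this tends to $\sqrt{2\kappa/\pi}\int_0^1\sqrt f$ by dominated convergence.

*Part (c).* Without atoms, the claim follows from (a) and (6.7). In general we may assume that $m$ is large. Put $\tilde f=f^*+\sigma\chi$. The law of $\tilde f(U)$ is obtained from $\nu$ by replacing each atom $z$ with the law $\mathcal N(z,\kappa z/m)$, keeping its mass.

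For a sum of independent centered variables, the $L^1$-distance between its distribution function and the normal one of equal variance is at most the sum of the third absolute moments divided by the variance (Goldstein, 2010). Splitting $S_z$ into $\lceil m\rceil$ i.i.d. increments shows that this distance is $O(1/m)$ for each atom. Together with (6.7), we obtain
$$\|f_m-\mathcal R\tilde f\|_1\lesssim1/m.$$

Let $\delta=c\sigma\sqrt{\log m}$ with $c$ large. For each atom $z$, modify $\tilde f$ as follows:

- on $\{f^*=z\}$, truncate it to $[z-\delta,z+\delta]$;
- on $\{z<f^*\le z+\delta\}$, replace it by $z+\delta$;
- on $\{z-\delta\le f^*<z\}$, replace it by $z-\delta$.

For large $m$ the resulting function $w$ is non-increasing outside a finite set. Gaussian tails and the boundedness of the density of the continuous part of $\nu$ give $\|\tilde f-w\|_1\lesssim m^{-1}+\delta^2$. By (2.2),
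$$\|\mathcal R\tilde f-\tilde f\|_1\le2\|\tilde f-w\|_1\lesssim\frac{\log m}m.$$
Combining these bounds with (a) completes the proof. $\square$

### 6.5 Proof of Theorem 5

The condition on $N$ says that $n^{-1/(2s+1)}\le\sigma\le1$. Since $h=1/(n\sigma^2)$, it implies $\sqrt{h\sigma}\le\sigma^s$ and $h\le\sigma^s$.

*Upper bound.* For bounded $m$ a constant estimator suffices, so let $m$ be large. For $y\in[1/L,L]$ consider the matrix with entries
$$\sigma^{-j}\,\mathbb E(\tau_{y+i\sigma}-y)^j,\qquad0\le i,j\le\ell.$$
By Lemma 2, these entries converge to $\mathbb E(i+\sqrt yZ)^j$, uniformly in $y$. The limit is a monic polynomial of degree $j$ in $i$, so the limiting determinant is the Vandermonde determinant of $0,\dots,\ell$. Hence there are uniformly bounded weights $w_i(y)$, not depending on $f$, with
$$\sum_{i=0}^\ell w_i(y)\,\mathbb E(\tau_{y+i\sigma}-y)^j=\mathbf 1\{j=0\},\qquad0\le j\le\ell.$$

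Define
$$\tilde g(y)=\sum_{i=0}^\ell w_i(y)\Lambda_{\mathcal R\hat f_h}(y+i\sigma),\qquad T=\frac1L+\int_{1/L}^L\mathbf 1\{\tilde g(y)>x\}\,dy.$$
By Lemmas 2 and 3 and the Lipschitz continuity of $g$, every $L^p(\mathbb P)$-norm of $\tilde g(y)-g(y)$ is $O(\sigma)$. By (6.4), it is $O(\sigma^s)$ for $y$ in a fixed neighborhood of $f(x)$.

Replacing $\tilde g$ by $g$ in the definition of $T$ gives $f(x)$, and $|g(y)-x|\gtrsim|y-f(x)|$ on $[1/L,L]$. Apply Markov's inequality with $p=2$ inside the neighborhood and with $p=s$ outside it. This yields
$$\mathbb E|T-f(x)|\lesssim\int_{\mathbb R}\min\Big\{1,\frac{\sigma^{2s}}{(y-f(x))^2}\Big\}\,dy+\sigma^s\lesssim\sigma^s.$$

*Lower bound.* We use moment matching, as in Lepski et al. (1999) and Rigollet and Weed (2019). Here the matching must hold within groups of cells and must preserve smoothness.

Let $d=\lceil\log_2n\rceil$ and $Q=2d+1$, and put
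$$P(z)=z\prod_{j=1}^d\Big(1-\frac{z^2}{j^2}\Big).$$
Wallis' product gives $|P(z)|\ge1/\pi$ for $|z|=1/2$. The identity $(z-d)P(z+1)=(z+d+1)P(z)$ shows that $|P(z+1)|\ge|P(z)|$ when $\operatorname{Re}z\ge-1/2$. Since $P$ is odd, $|P|\ge1/\pi$ on each circle $|z-i|=1/2$, $i=-d,\dots,d$.

By Rouché's theorem, for $|t|<1/\pi$ the roots of $P-t$ are
$$r_i(t)=i+\phi_i(t),\qquad|i|\le d,$$
where $\phi_i$ is analytic, real for real $t$, bounded by $1/2$, and zero at $t=0$. By Cauchy's estimates, its derivatives of each order are bounded on $|t|\le1/4$, uniformly in $i$ and $d$. Also, $\phi_0'(0)=1$. Only the constant coefficient of $P-t$ depends on $t$, and therefore
$$\text{every symmetric polynomial of degree less than }Q\text{ in }(r_i(t))_{|i|\le d}\text{ is constant in }t.\tag{6.8}$$

Fix a small $\eta>0$, and let $G=\lfloor\eta\sigma N/Q\rfloor$ and $b=G/N$. Since $\sigma N=n\sigma^3$ grows polynomially, $G\to\infty$ and $b\asymp\sigma/\log n$. Choose a multiple $u_0$ of $1/N$ with $|u_0+b/2-x|\le1/N$. Let $\psi$ be smooth and compactly supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$.

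Put $f_0(u)=3/2-u$. For $|i|\le d$ and $0\le v<1$, define
$$f_1(u_0+b(i+v))=f_0(u_0+bv)-b\,r_i\big(\eta b^{s-1}\psi(v)\big),$$
and let $f_1=f_0$ elsewhere. The modified interval has length $Qb\le\eta\sigma$, so it lies in $(0,1)$ for small $\eta$.

By (6.8), $\sum_i\phi_i=0$, so $f_1$ integrates to one. Moreover, $\|(f_1-f_0)^{(j)}\|_\infty\le c_j\eta b^{s-j}$ for every $j\ge0$, with $c_j$ depending only on $j$ and $\psi$. The bounds for $j\le\ell+1$ show that $f_1\in\mathcal F_s$ for small $\eta$. For large $n$,
$$|f_1(x)-f_0(x)|=b\,|\phi_0(\eta b^{s-1})|\ge\eta b^s/2.\tag{6.9}$$
By Le Cam's two-point inequality and (6.9), it remains to show that the laws of the sorted counts under $f_0$ and $f_1$ have total variation distance $o(1)$.

We may work with a Poisson sample of intensity $2nf$. Its size is at least $n$ with probability tending to one, and the sorted counts of a random subsample of size $n$ can be generated from its sorted counts. The cell counts are now independent Poisson variables, with means equal to $2m$ times the cell averages of $f$.

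Replace the cell averages by the values at the cell midpoints. This changes nothing under $f_0$. Under $f_1$ it changes $QG$ averages by $O(h^2b^{s-2})$ each. The squared Hellinger distance incurred is therefore at most a constant times
$$QGm\,h^4b^{2s-4}\lesssim Q^2n^{-3}\sigma^{2s-11}\le Q^2\max\big\{n^{-3},\,n^{-8(s-1)/(2s+1)}\big\}\to0.$$

Divide the modified cells into $G$ groups. Group $k$ consists of the cells with midpoints $u_0+b(i+v_k)$, $|i|\le d$, where $v_k=(k-1/2)/G$. Randomly permuting the counts within each group does not change the sorted counts, and the groups remain independent.

Fix a group and let $\theta=f_0(u_0+bv_k)\ge1/2$. Its means are $2m(\theta-br_i)$ under $f_0$ and $2m(\theta-br_i')$ under $f_1$, where $r=r(0)$ and $r'=r(\eta b^{s-1}\psi(v_k))$. Let $\mathcal L_r$ and $\mathcal L_{r'}$ be the likelihood ratios of the permuted counts with respect to $Q$ i.i.d. Poisson variables of mean $2m\theta$. Under this reference law, the Poisson generating function gives
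$$\mathbb E[\mathcal L_r\mathcal L_{r'}]=\sum_{j\ge0}\frac{\omega^j}{j!}H_j(r,r'),\qquad\omega=\frac{2mb^2}\theta,\qquad H_j(r,r')=\frac1{Q!}\sum_\varpi\langle\varpi r,r'\rangle^j,$$
where $\varpi$ ranges over the permutations of the coordinates. The same formula holds for the pairs $(r,r)$ and $(r',r')$.

In each of its two arguments, $H_j$ is a symmetric polynomial of degree $j$. By (6.8), the terms with $j<Q$ cancel in $\mathbb E(\mathcal L_r-\mathcal L_{r'})^2$. We have $\omega\le4\eta^2/Q^2$ and $\|r\|^2,\|r'\|^2\le Q^3/4$. If $e\eta^2\le1/4$, it follows that
$$\mathbb E(\mathcal L_r-\mathcal L_{r'})^2\le4\sum_{j\ge Q}\frac{(\eta^2Q)^j}{j!}\le4\sum_{j\ge Q}(e\eta^2)^j\lesssim4^{-Q}.$$
The total variation distance for one group is thus $O(2^{-Q})=O(n^{-2})$. There are at most $n$ groups, which completes the proof. $\square$

### 6.6 Proof of Theorem 6

We may assume uniform margins. Generate $Y_i$ from $X_i$ by the conditional quantile transform of an independent uniform variable $W_i$. Then
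$$\mathbf 1\{Y_i\le w\}=\mathbf 1\{W_i\le\partial_1C(X_i,w)\}.$$
Relabel the observations so that $X_1<\dots<X_n$. The $W_i$ remain i.i.d. uniform.

Put $m=\lfloor n/N\rfloor$, $h=1/N$ and $\sigma^2=y_0(1-y_0)/m$, noting that $0<y_0<1$ by (S). The $k$th cell uses $m$ or $m+1$ consecutive indices. Let $I_k$ contain the first $m$ of them. Choose $\beta$ with $h+n^{-1/2}\ll\beta\ll\sqrt{h\sigma}$, and on the $k$th cell define
$$\hat f^\pm(u)=\frac1m\sum_{i\in I_k}\mathbf 1\{W_i\le f(k/N)\pm\beta\}.$$
Both $\max_i|X_i-i/n|$ and $|Y_{(\lceil vn\rceil)}-v|$ are $O_{\mathbb P}(n^{-1/2})$. By the Lipschitz assumption, with probability tending to one,
$$\hat f^--\frac2m\le\widehat{\partial_1C}(\cdot,v)\le\hat f^++\frac2m.$$

The estimators $\hat f^\pm$ satisfy (A1). They satisfy (A3) with $\gamma=1$ by the central limit theorem for binomial variables. Let $\tau_n$ be the $(\lfloor my_n\rfloor+1)$th order statistic of $m$ independent uniform variables. Then (3.1) holds with $\beta_n=O(\beta)$. The normal limit and the first two moments of this beta variable give the rest of (A2), together with $\mathbb E\tau_n=y_n+O(1/m)$.

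Theorem 1 therefore applies to both bounds, and
$$v_0^2h\sigma\sim a_1\sqrt{y_0(1-y_0)/\pi}\;(nN)^{-1/2}.$$
If $N\ll n^{3/5}$, all terms of order $1/m$ are $o(\sqrt{h\sigma})$, and the stated limit follows. If $N\asymp n^{3/5}$, they are $O(\sqrt{h\sigma})$, and (3.2) gives tightness at the rate $n^{-2/5}$. $\square$

## Appendix A: Technical lemmas and their proofs

**Lemma 1.** *Let $\hat f$ satisfy (A1) with range $h$, and let $I\subseteq[0,1]$ be an interval. Put $\Lambda=\lambda\{u\in I:\hat f(u)>y\}$, $p(u)=\mathbb P(\hat f(u)>y)$ and $W=\int_Ip(1-p)$. Then $\operatorname{Var}\Lambda\le hW$, and for either sign and all $t>0$,*
$$\mathbb P\big(\pm(\Lambda-\mathbb E\Lambda)>\sqrt{2hWt}+ht\big)\le e^{-t}.$$

*Proof.* Let $\xi(u)=\mathbf 1\{\hat f(u)>y\}-p(u)$ on $I$, and let $\xi=0$ elsewhere. Then
$$\Lambda-\mathbb E\Lambda=\frac1h\int_0^hV_u\,du,\qquad V_u=h\sum_{j\ge0}\xi(u+jh).$$
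Each $V_u$ is a sum of independent centered variables bounded by $h$, and $h^{-1}\int_0^h\operatorname{Var}V_u\,du=hW$. Jensen's inequality gives the variance bound. The map $V\mapsto\log\mathbb Ee^{\theta V}$ is convex, so Bernstein's bound for each $V_u$ yields
$$\log\mathbb Ee^{\theta(\Lambda-\mathbb E\Lambda)}\le\frac{hW\theta^2}{2(1-h|\theta|/3)},\qquad|\theta|<3/h.$$
The tail bound follows by the Chernoff argument. $\square$

**Lemma 2.** *The following statements hold uniformly for $y$ in compact subsets of $(0,\infty)$.*

*(a) For every $p>0$ and $m\ge1$, $\mathbb E|\tau_y-y|^p\lesssim m^{-p/2}$. As $m\to\infty$, $\sqrt m(\tau_y-y)\rightsquigarrow\mathcal N(0,\kappa y)$, with convergence of all moments.*

*(b) $0\le\mathbb E\tau_y-y\le\|K\|_\infty/m$. In case (H), $\mathbb E\tau_y=(\lfloor my\rfloor+1)/m$. In case (K), $\mathbb E\tau_y=y+\kappa/(2m)+o(1/m)$.*

*Proof.* The jumps of $S$ are bounded by $\|K\|_\infty/m$. Bernstein's inequality for $S_{y\pm t}$, together with $\{\tau_y\le\theta\}=\{S_\theta>y\}$, gives
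$$\mathbb P(|\tau_y-y|>t)\le2\exp\big(-cmt^2/(y+t)\big)$$
for a constant $c=c(K)>0$. This proves the moment bounds. If $y_m\to y$, the central limit theorem gives
$$\mathbb P\big(\sqrt m(\tau_{y_m}-y_m)\le t\big)=\mathbb P\big(S_{y_m+t/\sqrt m}>y_m\big)\to\Phi\big(t/\sqrt{\kappa y}\big).$$
This proves (a).

Let $J$ be the first index $j$ with $\sum_{i\le j}K(T_i)>my$. Then $m\tau_y$ is the $J$th arrival time of $\Pi$, so $m\,\mathbb E\tau_y=\mathbb EJ$. Since $\mathbb EK(T_1)=1$, Wald's identity gives $my\le\mathbb EJ\le my+\|K\|_\infty$. In case (H), $J=\lfloor my\rfloor+1$. In case (K), the support of $K(T_1)$ is the interval $[0,\|K\|_\infty]$, so its law is non-arithmetic. For a non-arithmetic law on $[0,\infty)$ with mean one and second moment $\kappa$, the renewal function at $t$ equals $t+\kappa/2+o(1)$ (Feller, 1971, Section XI.3). Hence $\mathbb EJ=my+\kappa/2+o(1)$. $\square$

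**Lemma 3.** *Let $\sigma=m^{-1/2}$. There is $c=c(L,K)$ such that, for all $f\in\mathcal F_s$, $y\in[1/L,2L]$ and $t\ge1$,*
$$\mathbb P\Big(\big|\Lambda_{\hat f_h}(y)-\mathbb Eg(\tau_y)\big|>c\big(\sqrt{h\sigma t}+ht\big)\Big)\le4e^{-t}.$$

*Proof.* If $t>n/4$, then $ht>1/4$ and the claim holds with $c=4$. Otherwise let $\delta=2\sqrt{t/n}$ and $\beta=L(2h+\delta)$. For $\vartheta=1\pm\delta$, put $p(u)=\mathbb P(\hat f^\vartheta(u)>y)$ and $\bar p(u)=\mathbb P(\tau_y<f(u))$.

By (6.1), $|p(u)-\bar p(u)|\le\mathbb P(|\tau_y-f(u)|\le\beta)$ for $h\le u\le1-h$. Since $g$ is $L$-Lipschitz, $\int|p-\bar p|\le2h+2L\beta$. Using (3.4) and Lemma 2, we obtain
$$\big|\mathbb E\Lambda_{\hat f^\vartheta}(y)-\mathbb Eg(\tau_y)\big|\lesssim\beta,\qquad\int p(1-p)\lesssim\sigma+\beta.$$

Apply Lemma 1 to the upper tail for $\vartheta=1+\delta$ and to the lower tail for $\vartheta=1-\delta$, and combine the results with (6.2). With probability at least $1-4e^{-t}$, the deviation in question is at most a constant times
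$$\beta+\sqrt{h(\sigma+\beta)t}+ht.$$
The claim follows from $\sqrt{h\beta t}\le\beta+ht$ and $\delta\le2\sqrt{h\sigma t}$. $\square$
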